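# Memoryless Sequences against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

An outcome sequence is memoryless for a sequence of forecasts if no continuous function of the current forecast and a finite window of the past has smaller average loss. We ask when a deterministic forecaster can guarantee this against an adversary who sees each forecast, and how much regret is unavoidable otherwise. For continuous losses on compact spaces, the minimax regret is the value of a one-round problem. Our principal result concerns many simultaneous streams, where a challenger chooses which stream to contest. For a finite outcome space, a triangulated compact prediction space and any continuous loss, we determine the limit of the minimax regret as the number of streams grows. The limit is a min-max value of the excess loss of a single stream, taken over cycles in Morava K-theories, and no theory of finite positive height can be omitted. The same number is the exact threshold for the existence of pure approximate equilibria in all games whose players have the given loss. We also exhibit a polynomial loss with zero regret on three streams for which a constant forecast is minimax on four, and we show that zero regret on one stream is undecidable.

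**Keywords:** individual sequences, property elicitation, deterministic calibration, prediction markets, stable homotopy.

## 1. Introduction

A good forecast leaves nothing further to predict. This principle gives a meaning to the randomness of an individual sequence without reference to a probability model. Nobel (2004) called a sequence memoryless if no continuous function of finitely many past outcomes improves on a constant prediction under squared loss. Frongillo and Nobel (2020) extended the theory to a broad family of losses, and showed that memoryless sequences are determined by the property that the loss elicits.

In that work the sequence is fixed and the reference prediction is constant. Frongillo and Nobel ask what happens in an online setting, where the outcomes may adapt to the predictions. Such a setting is unavoidable when forecasts are public, as market prices are. Memorylessness then becomes a goal for the forecaster: she would like every outcome sequence to be memoryless relative to the forecasts she makes on it. For the usual convex losses, fixed point theorems show that she can succeed. For the zero-one loss she cannot. Which losses allow success? How large is the unavoidable regret for the others? If several forecasting problems can be solved separately, can they be solved together?

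This paper answers these questions. We first show that the minimax regret $V$ is the value of a one-round problem. It follows that whether $V=0$ depends only on the elicited property. For losses that distinguish all predictions, $V=0$ is equivalent to a form of convexity.

In general the value is topological, and it depends on the number of streams being forecast. We give a polynomial loss for which three streams can be forecast without regret, while on four streams no forecaster improves on a constant. Even for one stream, no algorithm can decide whether the value is zero.

Our principal result is that the many-stream value nevertheless has an exact description in terms of a single stream. Suppose that the outcome space is finite and the prediction space is a finite simplicial complex. Let $r(x,p)$ be the excess expected loss of prediction $x$ under distribution $p$. Let $V(\ell^n)$ be the minimax regret on $n$ streams, against challengers who contest one stream of their choice in each round. Then

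$$\lim_{n\to\infty}V(\ell^n)\;=\;\inf_{K}\ \inf_{P}\ \max_{(x,p)\in P} r(x,p). \tag{1}$$

Here $K$ ranges over the Morava K-theories, and $P$ ranges over polyhedra whose projection to the probability simplex is nonzero in $K$-homology relative to the boundary. With two outcomes, (1) is the height of a mountain pass. One might expect ordinary homology to supply the generalization to more outcomes, but it does not: every Morava K-theory of finite positive height is the only minimizer for some loss. The proof of (1) also gives a necessary and sufficient condition for the existence of pure equilibria among arbitrarily many non-convex players.

### 1.1. Related Work

Deterministic forecasts cannot be calibrated in the classical sense (Oakes, 1985), although randomized forecasts can (Foster and Vohra, 1998). Kakade and Foster (2008) and Vovk, Takemura, and Shafer (2005) showed that deterministic probability forecasts can pass continuous tests. Later developments include Foster and Hart (2021) and Marx, Kuleshov, and Ermon (2024). Closest to our setting, Vovk (2006) competes with continuous limited-memory strategies, and Stoltz and Lugosi (2007) compete with continuous modifications of the current action in convex games. These positive results use convexity to obtain a fixed point. Hazan and Kale (2007) relate regret to the computation of fixed points, and Noarov and Roth (2023) relate calibration to elicitability. Sections 3.1 and 3.2 adapt the methods of this literature. The main contribution of the paper is in Sections 4 and 5.

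Topological sufficient conditions for fixed points and equilibria go back to Eilenberg and Montgomery (1946) and Debreu (1952). Projections that are essential in homology appear in the work of Mertens (1989) and of Simon, Spież, and Toruńczyk (2002), and stably essential ones in that of Govindan and Wilson (2008). Holsztyński (1969) studied maps having a coincidence with every other map, and showed that products of such maps can lose this property. Our lower bound rests on the nilpotence theorem of Devinatz, Hopkins, and Smith (1988), in the form given by Hopkins and Smith (1998). We know of no earlier use of that theorem in forecasting or equilibrium existence. Our undecidability result is a reduction from Čadek et al. (2014), similar to one used by Franek and Krčál (2015) for systems of equations.

## 2. Memoryless Sequences and Online Forecasts

This section describes the forecasting protocol and extends memorylessness to forecasts that vary over time.

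### 2.1. Basic Assumptions

A stream is specified by a prediction space $\mathcal X$, an outcome space $\mathcal Y$, and a loss $\ell:\mathcal X\times\mathcal Y\to\mathbb R$. We always assume A1 and A2, and we assume A3 only where stated.

A1. The spaces $\mathcal X$ and $\mathcal Y$ are nonempty compact metric spaces.

A2. The loss $\ell$ is continuous.

A3. The space $\mathcal X$ is a finite simplicial complex, and $2\le|\mathcal Y|<\infty$.

Up to homeomorphism, A3 allows convex bodies, compact smooth manifolds and compact semialgebraic sets as prediction spaces.

Let $\Delta(\mathcal Y)$ be the probability measures on $\mathcal Y$ with the weak topology, and put $\ell(x,p)=\int\ell(x,y)\,dp(y)$. The *excess loss* and the *elicited property* are

$$r(x,p)=\ell(x,p)-\min_{x'}\ell(x',p),\qquad \Gamma(p)=\{x:r(x,p)=0\}.$$

The function $r$ is continuous, and it is convex in $p$.

### 2.2. Memoryless Sequences

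Consider streams with losses $L=(\ell_1,\dots,\ell_m)$. We write

$$\mathcal X=\prod_i\mathcal X_i,\qquad \mathcal Y=\prod_i\mathcal Y_i,\qquad \Delta=\prod_i\Delta(\mathcal Y_i),\qquad r(x,p)=\max_i r_i(x_i,p_i).$$

A *move* is a pair $(i,x')$ with $x'\in\mathcal X_i$, which proposes to replace the forecast on stream $i$ by $x'$. Let $\Sigma$ be the set of probability measures on moves. The *gain* of $\sigma\in\Sigma$ is

$$a(x,\sigma,y)=\int\big[\ell_i(x_i,y_i)-\ell_i(x',y_i)\big]\,d\sigma(i,x').$$

Taking expectations defines $a(x,\sigma,p)$ for $p\in\Delta$. It is affine in $\sigma$ and in $p$, and $\max_\sigma a(x,\sigma,p)=r(x,p)$. Superscripts will denote time.

**Definition 1** *A* challenger *of order $k\ge0$ is a continuous map $g:(\mathcal X\times\mathcal Y)^k\times\mathcal X\to\Sigma$. Given forecasts $\mathbf x=(x^t)$ and outcomes $\mathbf y=(y^t)$, it plays $\sigma^t=g(x^{t-k},y^{t-k},\dots,x^{t-1},y^{t-1},x^t)$. For $t\le k$ it plays $(1,x^t_1)$, which gains nothing. The* regret *is*

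$$R(\mathbf x,\mathbf y)=\sup_{k,\,g}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T a(x^t,\sigma^t,y^t)\;\ge 0,$$

*and $\mathbf y$ is* memoryless for $\mathbf x$ *if $R(\mathbf x,\mathbf y)=0$.*

The weak limit characterization of Frongillo and Nobel (2020, Theorem 9) carries over to this setting. The proof is in Appendix A.

**Proposition 2** *Let $(X^1,Y^1,\dots,X^{k+1},Y^{k+1})$ be a weak limit of the empirical measures of blocks of $k+1$ consecutive rounds. Let $Q_i$ be the conditional law of $Y_i^{k+1}$ given the first $k$ pairs and $X^{k+1}$. Then $R(\mathbf x,\mathbf y)$ is the supremum of $\mathbb E\,r(X^{k+1},Q)$ over all $k$ and all such limits. If $m=1$ and $\mathcal X$ is path-connected, challengers that play only point masses give the same regret.*

Thus $\mathbf y$ is memoryless for $\mathbf x$ exactly when $X_i^{k+1}\in\Gamma_i(Q_i)$ almost surely in every weak limit. For one stream, a convex prediction space and a constant forecast, Definition 1 is that of Frongillo and Nobel, except that our prediction space is compact.

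### 2.3. Minimax Regret

**Definition 3** *A* forecaster *chooses each $x^t$ as a function of $y^1,\dots,y^{t-1}$. The* minimax regret *$V(L)$ is the infimum over forecasters of $\sup_{\mathbf y}R(\mathbf x,\mathbf y)$.*

Since the forecaster is deterministic, the supremum over individual sequences is the same as a supremum over adversaries who see $x^t$ before choosing $y^t$. We write $L^n$ for the list consisting of $n$ copies of $L$.

## 3. A Coincidence Condition

Our first step is to remove time from the problem. We then examine what convexity does and does not explain.

### 3.1. Reduction to One Round

A *response* is a continuous map $f:\mathcal X\to\Delta$. A forecast $x$ is *$\varepsilon$-stable* for $f$ if $r(x,f(x))\le\varepsilon$. For $\varepsilon=0$ this is performative stability in the sense of Perdomo et al. (2020).

**Theorem 4** *For losses satisfying A1 and A2,*

$$V(L)\;=\;\sup_{f}\ \min_{x}\ r(x,f(x))\;=\;\sup_g\ \min_x\ \max_y\ a(x,g(x),y), \tag{2}$$

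*where $f$ ranges over responses and $g$ over challengers of order zero. Some forecaster attains $V(L)$.*

**Proof** Suppose that $\max_y a(x,g(x),y)>\varepsilon$ for every $x$. The open sets $\{x:a(x,g(x),y)>\varepsilon\}$ then cover $\mathcal X$. Take a finite partition of unity $(\phi_y)$ subordinate to this cover, and put $f_i(x)=\sum_y\phi_y(x)\delta_{y_i}$. Then $r(x,f(x))\ge a(x,g(x),f(x))>\varepsilon$ for every $x$.

Conversely, suppose that $r(x,f(x))>\varepsilon$ for every $x$. The open sets on which a fixed move gains more than $\varepsilon$ against $f(x)$ cover $\mathcal X$. A partition of unity gives $g$ with $a(x,g(x),f(x))>\varepsilon$ for every $x$. Hence the two suprema in (2) have a common value $v$.

Given $g$, the adversary can choose $y^t$ to maximize $a(x^t,g(x^t),y)$. Thus $V(L)\ge v$.

For the reverse inequality we use a potential argument in the style of Blackwell (1956). The gain of a challenger of order $k$ belongs to the separable space $C((\mathcal X\times\mathcal Y)^{k+1})$. Choose challengers $g_1,g_2,\dots$ whose gains are uniformly dense among those of each order. Let $a_j^t$ be the gain of $g_j$ in round $t$, and put

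$$S_j^t=\sum_{s\le t}(a_j^s-v),\qquad w_j^t=2^{-j}(S_j^{t-1})_+.$$

If the weights are not all zero, the normalized mixture of the $g_j$, with the past held fixed, is a challenger of order zero. By the definition of $v$, the forecaster can therefore choose $x^t$ so that $\sum_jw_j^t(a_j^t-v)\le0$ for every outcome. If all weights vanish, any $x^t$ will do.

Let $B$ bound $|a-v|$. The inequality $(s+u)_+^2\le s_+^2+2s_+u+u^2$ gives $\sum_j2^{-j}(S_j^T)_+^2\le B^2T$. Hence $\limsup_T S_j^T/T\le0$ for every $j$, and $R(\mathbf x,\mathbf y)\le v$ by density. ■

By (2), adding a stream cannot decrease $V$, and changing the losses uniformly by at most $\delta$ changes $V$ by at most $2\delta$. We also obtain the online counterpart of the main conclusion of Frongillo and Nobel.

**Corollary 5** *A forecaster can make every sequence memoryless if and only if every response $f$ has a point $x$ with $x_i\in\Gamma_i(f_i(x))$ for all $i$. This condition depends only on the elicited properties.*

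### 3.2. Convex-like Losses

Following Fan (1953), call $\ell$ *convex-like* if every mixture of the functions $\ell(x',\cdot)$ is pointwise at least as large as some single function $\ell(x,\cdot)$. Say that $\ell$ *separates predictions* if $x\mapsto\ell(x,\cdot)$ is injective.

**Proposition 6** *If $V(L)=0$, then every $\ell_i$ is convex-like. The converse holds if every $\ell_i$ separates predictions.*

**Proof** A mixture violating the definition gives a constant challenger for which the last min-max in (2) is positive.

For the converse, identify $\mathcal X_i$ with its image in $C(\mathcal Y_i)$. Let $C_i$ be its closed convex hull, which is compact. If $p$ has full support, then $\Gamma_i(p)$ is convex. Indeed, a mixture of its elements has minimal expectation under $p$, so any element of $\mathcal X_i$ below that mixture must equal it.

Given a response $f$, extend it to $\prod_iC_i$ by the theorem of Dugundji (1951). Put $f^\delta=(1-\delta)f+\delta p^0$, where each $p_i^0$ has full support. The correspondence $u\mapsto\prod_i\Gamma_i(f_i^\delta(u))$ has a closed graph and nonempty convex values, so it has a fixed point (Glicksberg, 1952). This point lies in $\mathcal X$ and is $0$-stable for $f^\delta$. A limit point as $\delta\to0$ is $0$-stable for $f$. ■

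### 3.3. Coincidences and Homotopy

To go further we need a standard connection between coincidences and extensions; compare Holsztyński (1969). A *polyhedron* means a finite union of closed simplices. The quotient $Z/A$ collapses $A$ to a base point, which is added if $A$ is empty.

**Lemma 7** *Let $D\subset\mathbb R^e$ be a convex body, $Z$ a compact metric space, and $\pi:Z\to D$ continuous. Put $A=\pi^{-1}(\partial D)$, and let $\bar\pi:Z/A\to D/\partial D$ be the induced map.*

*(i) There is a continuous $F:Z\to D$ with $F(z)\ne\pi(z)$ for all $z$ if and only if $\pi|_A$ extends to a continuous map $Z\to\partial D$. In that case $\bar\pi$ is null-homotopic.*

*(ii) If $Z$ and $A$ are polyhedra and $\bar\pi$ is null-homotopic as a based map, then the conditions in (i) hold for $\pi\times\mathrm{id}:Z\times[0,1]\to D\times[0,1]$.*

**Proof** (i) Given $F$, shrink it slightly toward an interior point, so that its values are interior and still differ from those of $\pi$. Let $\rho(z)$ be the point where the ray from $F(z)$ through $\pi(z)$ meets $\partial D$. Then $\rho$ is continuous and extends $\pi|_A$. The straight-line homotopy from $\pi$ to $\rho$ induces a null-homotopy of $\bar\pi$. Conversely, given an extension $\rho$, compose it with a map $\partial D\to\partial D$ having no fixed point. The result differs from $\pi$ both on and off $A$.

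(ii) Let $\kappa:\partial(D\times[0,1])\to D/\partial D$ collapse the disc $(\partial D\times[0,1])\cup(D\times\{1\})$. This map is a homotopy equivalence. A null-homotopy of $\bar\pi$ extends $\kappa\circ(\pi\times\mathrm{id})$ from $A'=(Z\times\{0,1\})\cup(A\times[0,1])$ to $Z\times[0,1]$. Hence $(\pi\times\mathrm{id})|_{A'}$ is homotopic, within $\partial(D\times[0,1])$, to a map that extends. By the homotopy extension property it extends as well. ■

### 3.4. A Counterexample

Let $\mathcal X$ be the unit ball in the quaternions, and let $\mathcal Y$ be the unit ball in the imaginary quaternions $\mathbb R^3$. Consider squared loss composed with a quadratic link:

$$\ell(x,y)=\|\psi(x)-y\|^2,\qquad\psi(x)=x\,\mathrm i\,\bar x. \tag{3}$$

The link maps $\mathcal X$ onto $\mathcal Y$. Thus every mean can be predicted, and $\ell$ is convex-like.

**Proposition 8** *For the loss (3), $V(\ell^n)=0$ when $n\le3$. When $n\ge4$, $V(\ell^n)=1$, and the constant forecast $0$ is minimax.*

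**Proof** We have $r(x,p)=\|\psi(x)-\mathbb E_pY\|^2$ and $\|\psi(x)\|=\|x\|^2$. On the boundary, $\psi$ is the Hopf map $\eta:S^3\to S^2$. We use two classical facts (Toda, 1962): the stable classes $\eta,\eta^2,\eta^3$ are nonzero, and $\pi_{15}(S^{11})=0$.

The product of $n$ copies of $\psi$ induces a map $S^{4n}\to S^{3n}$ with stable class $\pm\eta^n$. For $n\le3$, Lemma 7(i) shows that this product has a coincidence with the vector of means of any response. Hence $V(\ell^n)=0$.

For $n=4$ the boundary map $S^{15}\to S^{11}$ extends to a map $\rho:\mathcal X^4\to\partial(\mathcal Y^4)$. Fix $s\in(0,1)$, put $\hat x_i=x_i/\max(s,\|x_i\|)$, and respond with the point masses at $F(x)=-\rho(\hat x)$. There are two cases.

- If all $\|x_i\|<s$, then some $F_i(x)$ is a unit vector, and the excess loss on that stream is at least $(1-s^2)^2$.
- If some $\|x_i\|\ge s$, then $\hat x$ lies on the boundary. Hence $F_i(x)=-\psi(x_i)/\|\psi(x_i)\|$, and the excess loss is at least $1$.

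Letting $s\to0$ gives $V(\ell^4)\ge1$. The forecast $0$ has excess loss at most $1$ on any number of streams. ■

This behavior does not depend on distinct predictions having identical losses. Adding $\delta\sum_{j=1}^4x_jy_1^{j+2}$ to (3), in real coordinates, gives a polynomial loss that separates predictions. Its value is at most $4\delta$ on three streams and at least $1-4\delta$ on four.

## 4. Minimax Regret on Many Streams

We now determine $\lim_nV(L^n)$. We begin with the facts from homotopy theory that are needed.

### 4.1. Morava K-Theories

For each prime $\mathfrak p$ and height $1\le h<\infty$, the Morava K-theory $K_{\mathfrak p}(h)$ is a generalized homology theory with coefficient ring $\mathbb F_{\mathfrak p}[v_h^{\pm1}]$. By convention, height $0$ is ordinary rational homology and height $\infty$ is ordinary homology mod $\mathfrak p$. Let $\mathcal K$ be the set of all these theories. We say that $K$ *detects* a map if the induced homomorphism of reduced $K$-homology is nonzero. See Ravenel (1992) for an introduction.

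**(K1) Künneth formula.** Each $K\in\mathcal K$ takes smash products to tensor products over a graded field. Hence $K$ detects a smash product of maps if and only if it detects every factor.

**(K2) Nilpotence** (Hopkins and Smith, 1998, Theorem 3). If a map from a finite spectrum to a $\mathfrak p$-local spectrum is detected by none of the $K_{\mathfrak p}(h)$, $0\le h\le\infty$, then one of its smash powers is null.

**(K3) Periodicity** (Mitchell, 1985; Hopkins and Smith, 1998, Theorem 9). For each $\mathfrak p$ and $1\le h<\infty$, there is a finite $\mathfrak p$-torsion spectrum with a self-map of positive degree that is detected by $K_{\mathfrak p}(h)$ and by no other theory of finite height.

We use (K2) in the following form.

**Lemma 9** *Let $\theta$ be a based map from a finite complex to a sphere that is detected by no $K\in\mathcal K$. Then some suspension of some smash power of $\theta$ is null-homotopic.*

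**Proof** As $\theta$ vanishes in rational homology, its stable class has finite order $k$. Every smash power is then killed by $k$. By (K2), all sufficiently high powers vanish after localization at each of the finitely many primes dividing $k$. These powers are therefore stably null. ■

### 4.2. Principal Result

Let $\ell$ satisfy A1–A3. For a polyhedron $P\subset\mathcal X\times\Delta(\mathcal Y)$, write $\partial P$ for the part of $P$ lying over the boundary of the simplex. Projection induces a map to a sphere,

$$\theta_P:\ P/\partial P\longrightarrow\Delta(\mathcal Y)/\partial\Delta(\mathcal Y).$$

**Definition 10** *The polyhedron $P$* spans over $K$ *if $K$ detects $\theta_P$. The* $K$-width *of $\ell$ is*

$$c_K(\ell)=\inf\Big\{\max_{(x,p)\in P}r(x,p)\ :\ P\text{ spans over }K\Big\}.$$

For example, $\{x\}\times\Delta(\mathcal Y)$ spans over every $K$. So does the graph of any piecewise linear rule for choosing a prediction from a distribution. A general spanning polyhedron is a many-valued version of such a rule.

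Call a response *external* if the distribution it assigns to each stream does not depend on the forecast for that stream.

**Theorem 11** *Let $L=(\ell_1,\dots,\ell_m)$ be losses satisfying A1–A3. Then*

$$\lim_{n\to\infty}V(L^n)\;=\;\sup_nV(L^n)\;=\;c(L):=\inf_{K\in\mathcal K}\ \max_{1\le i\le m}c_K(\ell_i).$$

*Moreover, if $0\le\varepsilon<c(L)$, then for some $n$ there is an external response for $L^n$ with no $\varepsilon$-stable forecast.*

The upper bound is a consequence of the Künneth formula. For the lower bound, nilpotence produces a map without coincidences, but this map depends on the distributions as well as on the forecasts. The adversary sees only the forecasts. Most of the work lies in using additional streams to force the forecaster to display the missing information.

**Proof** The sequence $V(L^n)$ is nondecreasing, so its limit is its supremum. Call one copy of $L$ a *block*. We omit one probability from each simplex, so that $\Delta$ is a convex body contained in a unit cube.

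*Step 1: the upper bound.* Let $\varepsilon>c(L)$. Choose $K$ and polyhedra $P_i$ spanning over $K$ with $r_i\le\varepsilon$ on $P_i$. Let $Z=(\prod_iP_i)^n\subset\mathcal X^n\times\Delta^n$, and let $\pi:Z\to\Delta^n$ be the projection. The map $\bar\pi$ is a smash product of the maps $\theta_{P_i}$. By (K1) it is not null-homotopic.

For any response $f$, apply Lemma 7(i) to $F(x,p)=f(x)$. It gives $(x,p)\in Z$ with $p=f(x)$, and this $x$ is $\varepsilon$-stable. Theorem 4 shows that $V(L^n)\le\varepsilon$.

It remains to prove the last assertion of the theorem, which implies the lower bound by Theorem 4. Fix $0\le\varepsilon<\varepsilon'<c(L)$. In the remaining steps, "stable" means $\varepsilon$-stable.

*Step 2: a map without coincidences.* By subdividing finely, choose polyhedra with

$$\{r_i\le\varepsilon\}\subset P_i\subset\{r_i\le\varepsilon'\},$$

and put $P=\prod_iP_i$. For each $K$, some $P_i$ fails to span over $K$, since otherwise $c(L)\le\varepsilon'$. By (K1), no theory detects $\theta=\theta_{P_1}\wedge\dots\wedge\theta_{P_m}$. Lemma 9 gives $N$ and $b$ such that the $b$-fold suspension of $\theta^{\wedge N}$ is null-homotopic. This suspension is the map induced by the projection $P^N\times[0,1]^b\to\Delta^N\times[0,1]^b$.

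Put

$$D=\Delta^N\times[0,1]^{b+1}\subset[0,1]^e,\qquad Z=P^N\times[0,1]^{b+1}\subset\mathcal X^N\times D,$$

where $e=\dim D$. By Lemma 7(ii) and compactness, there are a continuous $F:Z\to D$ and $\delta>0$ such that

$$\|F(x,q)-q\|\ge\delta\sqrt e\qquad\text{for all }(x,q)\in Z. \tag{4}$$

Let $\Pi:\mathbb R^e\to D$ be the nearest point projection. Using Tietze's theorem followed by $\Pi$, extend $F$ to a continuous map $\mathcal X^N\times D\to D$.

*Step 3: a first family of responses.* Let $H(k)$ be the following statement: on some number of blocks, there are $k$ external responses with no common stable forecast. Our goal is $H(1)$.

On one block, consider the constant responses given by the vertices of $\Delta$. If $x$ were stable for all of them, convexity would give $r_i(x_i,\cdot)\le\varepsilon$ on $\Delta(\mathcal Y_i)$ for every $i$. The polyhedra $\{x_i\}\times\Delta(\mathcal Y_i)$ would then show that $c(L)\le\varepsilon$. Hence $H(k)$ holds for some $k$. We will show that $H(k)$ implies $H(k-1)$ whenever $k\ge2$.

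*Step 4: a switch.* Let $f_1,\dots,f_k$ be responses on $n$ blocks as in $H(k)$. The forecasts stable for all of $f_1,\dots,f_{k-1}$ form a closed set, disjoint from the closed set of forecasts stable for $f_k$. Choose a continuous $u:\mathcal X^n\to[0,1]$ equal to $0$ on the first set and $1$ on the second. For $j<k$ and $\tau\in[0,1]$, put

$$f_j^\tau=(1-\tau)f_j+\tau f_k.$$

These responses are external, and they have the following property:

$$\text{if }\tau\in\{0,1\}\text{ and }\xi\text{ is stable for }f_1^\tau,\dots,f_{k-1}^\tau,\text{ then }u(\xi)=\tau. \tag{5}$$

*Step 5: removing one response.* We connect the switches in pairs, in the manner of the arithmetic gadgets of Daskalakis, Goldberg, and Papadimitriou (2009). Take $N+2en$ blocks, and write a forecast as

$$(x,\ \xi_1,\dots,\xi_e,\ \zeta_1,\dots,\zeta_e),\qquad x\in\mathcal X^N,\quad\xi_s,\zeta_s\in\mathcal X^n.$$

Define the following continuous functions of the forecast:

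$$w=(u(\xi_1),\dots,u(\xi_e)),\qquad q=\Pi(w),\qquad\tau_s=\Big[\frac12+\frac{F_s(x,q)-w_s}{2\delta}\Big]_0^1,$$

where $[\,\cdot\,]_0^1$ denotes truncation to $[0,1]$. For each $j<k$, let $\tilde f_j$ be the response that assigns

- the $\Delta^N$-component of $q$ to the blocks of $x$;
- the distributions $f_j^{\tau_s}(\zeta_s)$ to the blocks of $\zeta_s$;
- the distributions $f_j^{u(\zeta_s)}(\xi_s)$ to the blocks of $\xi_s$.

Each $\tilde f_j$ is external, because $q$ does not depend on $x$, $\tau_s$ does not depend on $\zeta_s$, and $u(\zeta_s)$ does not depend on $\xi_s$.

Suppose that a forecast is stable for all of $\tilde f_1,\dots,\tilde f_{k-1}$. Stability on the first $N$ blocks gives $(x,q)\in Z$.

If $F_s(x,q)-w_s\ge\delta$ for some $s$, then $\tau_s=1$. Two applications of (5) give first $u(\zeta_s)=1$ and then $w_s=1$, which contradicts $F_s\le1$. Similarly, $F_s(x,q)-w_s\le-\delta$ gives $w_s=0$, which contradicts $F_s\ge0$. Thus $\|F(x,q)-w\|<\delta\sqrt e$.

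The projection $\Pi$ does not increase distances and fixes $F(x,q)$. Therefore $\|F(x,q)-q\|<\delta\sqrt e$, contrary to (4). This proves $H(k-1)$, and $H(1)$ follows by induction. ■

**Remark.** For compact outcome spaces, the last expression in (2) is the supremum of its values over finite subsets of the $\mathcal Y_i$, by uniform continuity. Hence, for triangulated prediction spaces and arbitrary compact outcome spaces, $\lim_nV(L^n)$ is the supremum of $c(L')$ over restrictions $L'$ of $L$ to finitely many outcomes.

## 5. Special Cases and Sharpness

With two outcomes, the choice of homology theory and the number of streams are both irrelevant.

**Corollary 12** *Let $\ell$ satisfy A1–A3 with $|\mathcal Y|=2$, and identify $\Delta$ with $[0,1]$. For every $n\ge1$,*

$$V(\ell^n)=M:=\inf_\gamma\ \max_t\ r(\gamma(t)),$$

*where $\gamma$ ranges over paths in $\mathcal X\times[0,1]$ from $\mathcal X\times\{0\}$ to $\mathcal X\times\{1\}$.*

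**Proof** Any such path can be approximated by a piecewise linear one, whose image spans over every $K$. Hence $V(\ell^n)\le M$.

Now let $0\le\varepsilon<\varepsilon'<M$. The path components of $\{r<\varepsilon'\}$ are open. Let $U_0$ be the union of those meeting $\mathcal X\times\{0\}$, and let $U_1$ be the union of the rest. Then $U_0$ misses $\mathcal X\times\{1\}$.

Since $r(x,\cdot)$ is convex, the compact sets $U_0\cap\{r\le\varepsilon\}$ and $U_1\cap\{r\le\varepsilon\}$ have disjoint projections to $\mathcal X$. A continuous function equal to $1$ on the first projection and $0$ on the second is a response with no $\varepsilon$-stable forecast. Thus $V(\ell)\ge M$. ■

For instance, suppose that a forecaster under squared loss names one of two models together with a probability. Let the first model allow probabilities in $[0,0.6]$ and the second in $[0.4,1]$. Every probability is available, yet the minimax regret is $0.16$, because a path cannot change models.

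With more outcomes, the generalized theories in Theorem 11 are all needed.

**Proposition 13** *For every prime $\mathfrak p$ and $1\le h<\infty$, there are a loss $\ell$ satisfying A1–A3 and a number $\beta>0$ such that $c_K(\ell)=0$ for $K=K_{\mathfrak p}(h)$, while $c_K(\ell)\ge\beta^2$ for every other $K\in\mathcal K$.*

**Proof** Take a finite spectrum $E$ and a self-map $v$ as in (K3). The map is an isomorphism in $K_{\mathfrak p}(h)$-homology, by the cited theorem. Replacing it by an iterate, we may assume that it also vanishes in ordinary homology, for degree reasons.

Let $E^*$ be the Spanier–Whitehead dual of $E$, and compose $v\wedge\mathrm{id}$ with the evaluation map $E\wedge E^*\to S^0$. Evaluation induces a perfect pairing in each $K\in\mathcal K$. The composite is therefore detected by $K_{\mathfrak p}(h)$ and by no other theory. After suspension and simplicial approximation, it is represented by a simplicial map $\varphi:A\to\partial\Delta$, where $A$ is a finite complex and $\Delta=\Delta(\mathcal Y)$ for a finite set $\mathcal Y$. As $\varphi$ is essential, it is onto.

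Let $\mathcal X$ be the cone on $A$. Extend $\varphi$ linearly to a surjection $\psi:\mathcal X\to\Delta$ that sends the apex to the barycenter $o$. Put $\ell(x,y)=\|\psi(x)-\delta_y\|^2$, so that $r(x,p)=\|\psi(x)-p\|^2$. The graph of $\psi$ spans over $K_{\mathfrak p}(h)$, and $r$ vanishes on it.

Let $\beta$ be the distance from $o$ to $\partial\Delta$, and suppose that $r<\beta^2$ on a polyhedron $P$. For $(x,p)\in\partial P$, the segment from $p$ to $\psi(x)$ misses $o$. The projection $(P,\partial P)\to(\Delta,\Delta\setminus\{o\})$ is thus homotopic to a map that factors through

$$\psi:(\mathcal X,\mathcal X\setminus\{\text{apex}\})\to(\Delta,\Delta\setminus\{o\}).$$

In homology this last map is the suspension of $\varphi$. Hence $P$ spans over no theory other than $K_{\mathfrak p}(h)$. ■

Take two such losses for different theories. By Theorem 11, each can be forecast without regret on any number of streams, but some finite collection of streams of both kinds cannot.

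For a single stream, there is no effective criterion.

**Proposition 14** *No algorithm decides whether $V(\ell)=0$, even for piecewise quadratic losses with rational coefficients, four outcomes and a four-dimensional simplicial prediction space.*

**Proof** Čadek et al. (2014, Theorem 1.1) prove that the following problem is undecidable: given a finite four-dimensional complex $Z$, a subcomplex $A$ and a simplicial map $\varphi:A\to S^2$, does $\varphi$ extend continuously to $Z$? After composing with a fixed simplicial homotopy equivalence, we may take the target to be the boundary of the simplex $\Delta$ on four outcomes.

Subdivide $Z$ barycentrically. Extend $\varphi$ to a piecewise linear map $\psi:Z\to\Delta$ by sending every vertex outside $A$ to the barycenter $o$. Then $\psi^{-1}(\partial\Delta)=A$.

Form $\mathcal X$ by adding four disjoint tetrahedra, and let $\psi$ map them onto the cones from $o$ over the facets of $\Delta$. Now $\psi$ is onto. Each added tetrahedron retracts onto its base, so the extension problem is unchanged.

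For $\ell(x,y)=\|\psi(x)-\delta_y\|^2$ we have $r(x,p)=\|\psi(x)-p\|^2$. By Corollary 5 and Lemma 7(i), $V(\ell)=0$ exactly when $\varphi$ does not extend. ■

## 6. Application to Prediction Markets and Games

In a scoring rule market, a trader who changes the posted report from $x$ to $x'$ receives $\ell(x,y)-\ell(x',y)$; see Frongillo and Waggoner (2018). Frongillo and Nobel (2020) characterize the outcome sequences on which finite-memory traders cannot profit from a cost-function market that always opens in the same state.

Our results describe what an operator can guarantee by choosing the opening reports adaptively. A challenger is a continuous finite-memory trader who divides a unit stake among the markets. Thus $V(L)$ is the smallest bound on long-run profit per round that the operator can impose on all such traders, for all outcome sequences. Under A1–A3, the operator can hold this profit to zero in any number of simultaneous markets of the types in $L$ if and only if $c(L)=0$.

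The external responses of Theorem 11 also have a strategic meaning. In a *game of type $L$*, each of finitely many players is assigned one of the losses in $L$ and chooses a prediction. Her cost is her expected loss under a distribution that depends continuously on the choices of the other players. Every polynomial game has this form for suitable losses: write a player's cost as $\langle\alpha(x_j),\omega(x_{-j})\rangle$, and enclose the range of $\omega$ in a simplex whose vertices serve as outcomes.

**Theorem 15** *Let $L$ satisfy A1–A3, and let $\varepsilon\ge0$. Every game of type $L$ has a pure $\varepsilon$-Nash equilibrium if and only if $\varepsilon\ge c(L)$.*

**Proof** A game of type $L$ is an external response for a sublist of some $L^n$. Its pure $\varepsilon$-equilibria are its $\varepsilon$-stable forecasts. By Theorems 4 and 11, every such response has $\min_xr(x,f(x))\le c(L)$. If $\varepsilon<c(L)$, Theorem 11 gives an external response with no $\varepsilon$-stable forecast. ■

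The classical existence theorems assume that best responses form convex or contractible sets. When the number of players and their interactions are unrestricted, Theorem 15 replaces such assumptions by the necessary and sufficient condition $c(L)=0$.

## 7. Discussion and Future Work

The elicited property determines whether memorylessness can be enforced against an adaptive adversary, just as it determines which fixed sequences are memoryless. The online problem, however, depends on how the optimal predictions fit together over the whole simplex. Under A1–A3 and with arbitrarily many streams, the Morava K-theories measure exactly this dependence.

Three questions remain. First, our challenger has one unit of stake in total. If it may contest every stream and its gain is averaged over the streams, the condition for zero regret on a given number of streams is unchanged, but we have no formula for the limiting value. Second, the use of nilpotence gives no bound on the number of streams that the adversary needs. Third, it would be interesting to know whether $c(L)$ can be approximated by an algorithm for piecewise polynomial losses.

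## Appendix A. Proof of Proposition 2

Fix $k$, and let $\mathcal Z=(\mathcal X\times\mathcal Y)^k\times\mathcal X$. Write $x(z)$ for the last coordinate of $z\in\mathcal Z$. The gain of a challenger $g$ is continuous on $\mathcal Z\times\mathcal Y$. Its upper limiting average is therefore the maximum of its integrals against the weak limits $\lambda$ of the empirical measures.

Fix such a limit, and let $Q(z)\in\Delta$ list the conditional laws of the outcomes given $z$. The integral equals

$$\int a(x(z),g(z),Q(z))\,d\lambda\;\le\;\int r(x(z),Q(z))\,d\lambda. \tag{6}$$

It suffices to show that challengers can approach equality in (6).

Given $\delta>0$, choose finitely many moves such that, for every $(x,p)$, one of them gains at least $r(x,p)-\delta$. Partition $\mathcal Z$ into Borel sets according to the first move with this property at $(x(z),Q(z))$. Choose compact subsets of these sets with total probability greater than $1-\delta$.

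Take a path $\gamma:[0,1]\to\Sigma$ through the chosen moves. By Tietze's theorem there is a continuous $s:\mathcal Z\to[0,1]$ such that $g=\gamma\circ s$ plays the designated move on each compact subset. The two sides of (6) then differ by at most $\delta+2\delta\sup|a|$. If $m=1$ and $\mathcal X$ is path-connected, the path can be chosen to consist of point masses. ■
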